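# The Worst-Case Size of a Linear Program for Resilient Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservation of capacity in a network is $(T,k)$-resilient if it supports an $(s,t)$ flow of value $T$ after any $k$ arcs fail. Brightwell, Oriolo and Shepherd described the fractional resilient reservations in a network with $m$ arcs by a linear program of size $O(m^{k+1})$, with one flow for each set of failures, and asked for a more practical method. We show that the exponent is best possible for every fixed $k\ge1$. There are acyclic networks for which every exact linear formulation of the resilience polyhedron, with any auxiliary variables, needs $m^{k+1-o(1)}$ inequalities. This bound is unconditional.

Assuming the Strong Exponential Time Hypothesis, we also show that no algorithm finds a minimum cost fractional resilient reservation in time $O(m^{k+1-\varepsilon})$, for any fixed $k\geq 1$ and $\varepsilon>0$. Under the same hypothesis, this also holds for testing a given reservation and for finding the $k$ most vital arcs. For these two problems, with polynomially bounded integer capacities, trying every set of failures attains the exponent $k+1$.

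**Keywords:** *Network flows, resilience, extended formulations, most vital arcs.*

## 1 Introduction

The direct way to plan a network against failures is to list the failure states and provide a flow for each. For a single source and destination, and at most $k$ failures among $m$ arcs, this gives about $m^k$ flows, all bounded above by one vector of reserved capacities. Brightwell, Oriolo and Shepherd [4] used this linear program to show that a cheapest fractional reservation can be found in polynomial time for fixed $k$. They considered it impractical even for $k=1$. Their main open question is whether there is a practical algorithm, perhaps one extending the augmentation methods for minimum cost flow.

There are reasons to hope for a large saving. The flows for different failure states are closely related. Moreover, as shown in [4], successive shortest paths solve the problem exactly when the reservation must consist of disjoint paths, and solve the general problem within a factor $k+1$. One might therefore expect a formulation whose size has an exponent independent of $k$, or at least one of nearly linear size for a single failure. The purpose of this paper is to show that the exponent $k+1$ cannot be lowered at all, for any $k$.

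The study of linear formulations with auxiliary variables owes its basic method to Yannakakis [14]. We know of no earlier superlinear lower bound for the resilience polyhedron with fixed $k$. The result closest to ours in technique is that of Kwan, Sauermann and Zhao [9], who constructed polytopes of dimension $n^{o(1)}$ with at most $n$ facets that need $n^{1-o(1)}$ inequalities in any formulation. We use their matrix and their covering argument. A recent near-cubic bound for the spanning tree polytope [15] is similar in spirit to our result, but we make no use of it.

Testing whether a given reservation is resilient is the decision form of the $k$ most vital arcs problem, which asks for $k$ arcs whose removal minimizes the maximum flow. That problem goes back to Wollmer [12], and is NP-hard when $k$ is part of the input [13]; see [5] for its history. For $k=1$, Baswana and Bhanja [2] solve it with $O(|V|)$ maximum flow computations. Conditional lower bounds for computing many maximum flows were proved by Abboud, Vassilevska Williams and Yu [1] (quadratic, for a single source) and by Krauthgamer and Trabelsi [8] (cubic, for all pairs). Our way of making one flow examine many truth assignments comes from these two papers, and our bound for testing with $k=1$ is only a short step from [1].

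Two further difficulties have to be overcome here.

1. The $k$ failures must act as $k$ independent choices, each among nearly $m$ alternatives. Nothing obliges the failures to fall one in each of $k$ prescribed parts of the network.
2. An instance of the reservation problem has costs but no capacities. Any capacities needed in a reduction must be forced by the costs.

## 2 Summary of results

We keep the notation of [4]. A network is a digraph $D=(V,A)$ with source $s$, destination $t$ and $m=|A|$ arcs; parallel arcs are allowed. An *$(s,t)$-set* is a set of nodes containing $s$ but not $t$. A *partial cut* is a set $\delta^+(S)-K$, where $S$ is an $(s,t)$-set and $K$ consists of at most $k$ arcs. For $T>0$, the $(T,k)$-resilient vectors form the *resilience polyhedron*
$$\mathcal R(T,k,D)=\{x\in\mathbb R_+^A:\ x(A')\ge T\text{ for every partial cut }A'\}.$$
GENERAL RESILIENCE is the problem of minimizing a non-negative linear cost over this polyhedron. RESILIENCE TESTING asks whether a given vector belongs to it. Throughout, $k\ge1$ is fixed, implied constants may depend on $k$, and $\log$ is to base 2.

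A *formulation* of a polyhedron $\mathcal R$ is a system of linear equations and inequalities, in $x$ and any auxiliary variables, whose solution set projects onto $\mathcal R$. Its *size* is the number of inequalities. The least possible size is the *extension complexity* $\operatorname{xc}(\mathcal R)$. The coefficients may be arbitrary reals depending on $D$, $T$ and $k$; the costs enter only through the objective function. The formulation in [4] gives
$$\operatorname{xc}(\mathcal R(T,k,D))=O(m^{k+1}).$$
Our main result, Theorem 6.2, gives for every large $m$ an acyclic network with
$$\operatorname{xc}(\mathcal R(T,k,D))\ \ge\ m^{k+1}\,2^{-O(\sqrt{\log m}\,\log\log m)}.$$

In Theorem 7.2 we assume the Strong Exponential Time Hypothesis, and show that neither GENERAL RESILIENCE nor RESILIENCE TESTING can be solved in time $O(m^{k+1-\varepsilon})$. This holds even for acyclic networks with integer data at most $m^2$. By contrast, minimum cost flow with polynomially bounded integer data takes time $m^{1+o(1)}$ [3]. Applying that algorithm to every failure state solves RESILIENCE TESTING for such data in time $m^{k+1+o(1)}$, so there the exponent is exact. We do not claim a matching algorithm for GENERAL RESILIENCE.

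Both theorems come from one construction. In Section 3 we build networks in which resilience is equivalent to a Hall condition on sets of at most $k$ sources. In Section 4 we use curves over a finite field to control which of these sets can violate the condition. In Section 5 we combine the two, so that a few networks with about $2^r$ arcs each express the non-negativity of a low-degree polynomial at all $2^{(k+1)r}$ points of a cube. Sections 6 and 7 derive the lower bounds. Section 8 extends the bounds on formulations and on testing to undirected networks.

## 3 Resilience as a Hall Condition

A *core* is an acyclic digraph $H$ containing $t$, with no arc leaving $t$. For a non-negative vector $x$ on its arcs and a set $X\subseteq V(H)-t$, put
$$\mu_x(X)=\min\{x(\delta_H^+(U)):\ X\subseteq U\subseteq V(H)-t\}.$$
This is the value of a maximum flow from $X$ to $t$ in $H$.

A *switchboard* over $H$ is a network obtained by adding the source $s$ and some further nodes, called *selectors*. Each selector $v$ has a *weight* $\kappa(v)\in\{1,\dots,k\}$ and a set $X(v)\subseteq V(H)-t$. It comes with the following arcs:

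- $2\kappa(v)$ parallel *supply arcs* from $s$ to $v$;
- $\kappa(v)$ parallel *switch arcs* from $v$ to $t$;
- $k$ parallel *link arcs* from $v$ to each node of $X(v)$.

A switchboard is acyclic. Let $J$ be the number of supply arcs; we always have $J\ge2k$. For a set $Z$ of selectors, write $\kappa(Z)=\sum_{v\in Z}\kappa(v)$ and $X(Z)=\bigcup_{v\in Z}X(v)$.

Given $W>0$, we take the demand to be $T=(J-k)W$. The *standard extension* $\hat x$ of a core vector $x$ puts capacity $W$ on every supply arc and link arc, and capacity $T$ on every switch arc. We say that $x$ satisfies the *Hall condition* if
$$\mu_x(X(Z))\ge\kappa(Z)W\qquad\text{for every set $Z$ of selectors with }\kappa(Z)\le k. \tag{1}$$

**Lemma 3.1** *Let $D$ be a switchboard over $H$, and let $x\ge0$ be a core vector.*

*(a) If $\kappa(Z)\le k$ and $X(Z)\subseteq U\subseteq V(H)-t$, then there is a partial cut consisting of $\delta_H^+(U)$ and $J-k-\kappa(Z)$ supply arcs, none of which enters $Z$. Hence, if $\hat x$ is $(T,k)$-resilient, then (1) holds.*

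*(b) If (1) holds and $x_a\le W$ for every core arc $a$, then $\hat x$ is $(T,k)$-resilient.*

**Proof.** (a) Put $j=\kappa(Z)$ and $S=\{s\}\cup Z\cup U$. Then $\delta^+(S)$ consists of $J-2j$ supply arcs, $j$ switch arcs and $\delta_H^+(U)$. Remove the switch arcs and $k-j$ of the supply arcs, which is possible because $J\ge2k$. The remaining arcs form the required partial cut. Its capacity under $\hat x$ is $T-jW+x(\delta_H^+(U))$, so resilience implies (1).

(b) Consider a partial cut $\delta^+(S)-K$. Let $Z$ be the set of selectors in $S$, and put $j=\kappa(Z)$. If a switch arc leaving $Z$ is not in $K$, it alone provides capacity $T$. So suppose that all these switch arcs are in $K$. Then $j\le k$, and $K$ contains at most $k-j$ other arcs of $\delta^+(S)$, each of capacity at most $W$.

The link arcs and core arcs in $\delta^+(S)$ have total capacity at least $jW$. Indeed, if $X(Z)\not\subseteq S$ then $k$ link arcs leave $S$, and otherwise (1) applies. There are also $J-2j$ supply arcs in $\delta^+(S)$. The partial cut therefore has capacity at least
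$$(J-2j)W+jW-(k-j)W=T.\qquad\square$$

## 4 A Family of Curves

We shall give the selectors $k$ colours, and arrange that (1) can fail only for a set with one selector of each colour. To this end, each selector will be joined to the points of a curve, and $k$ curves will cover the least possible number of points only if their colours are distinct.

For two colours, the curves below are the Reed–Solomon construction of Karthik and Manurangsi [7], who also cover all pairs by copies of their construction. We need the corresponding facts for $k$-tuples.

Let $h\ge2$ be an integer, put $M=(h!)^{\binom k2}$, and let $q$ be a prime with
$$q\ge4k^3hM. \tag{2}$$
Let $G$ be the additive group of polynomials over $\mathbb F_q$ of degree less than $h$, and put $N=|G|=q^h$. For $1\le i\le k$ and $g\in G$, define a *curve of colour $i$* by
$$\gamma(i,g)=\{(\xi,\ i\xi^h+g(\xi)):\ \xi\in\mathbb F_q\}.$$
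Two distinct curves meet in at most $h$ points, and in at most $h-1$ points if they have the same colour. The size of a union is at least the sum of the sizes minus the sum of the pairwise intersections, so we have the following.

**Lemma 4.1** *Any $j$ distinct curves cover at least $B_j=jq-\binom j2h$ points. They cover more than $B_j$ points if two of them have the same colour.* $\square$

Call $g=(g_1,\dots,g_k)\in G^k$ *tight* if the curves $\gamma(1,g_1),\dots,\gamma(k,g_k)$ cover exactly $B_k$ points.

**Lemma 4.2** *At least a fraction $1/(2M)$ of the members of $G^k$ are tight.*

**Proof.** All expectations below are over uniform choices. For $g\in G$, let $w(g)$ be the number of $\rho\in\mathbb F_q^h$ with $\xi^h+g(\xi)=\prod_{l=1}^h(\xi-\rho_l)$. Then $0\le w\le h!$ and $\mathbb E\,w=1$.

We first bound the Fourier coefficients of $w$. If $\chi$ is a non-trivial character of $G$, then
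$$\mathbb E_g\,w(g)\chi(g)=\mathbb E_\rho\exp\big(2\pi\sqrt{-1}\,P(\rho)/q\big),$$
where $P$ is a non-trivial linear combination of the elementary symmetric polynomials $e_1,\dots,e_h$. Write $P=\rho_1P_1+P_0$, where $P_0$ and $P_1$ depend only on $\rho_2,\dots,\rho_h$. Then $P_1$ is a non-trivial combination of $e_0,\dots,e_{h-1}$ in these variables, so it is a non-zero polynomial of degree less than $h$. The average over $\rho_1$ vanishes unless $P_1=0$, which has probability at most $h/q$ by the Schwartz–Zippel lemma.

Thus every Fourier coefficient of $w-1$ has modulus at most $h/q$. By Cauchy–Schwarz and Parseval's identity, for any functions $f,f'$ on $G$ and any non-zero $\theta\in\mathbb F_q$,
$$\Big|\mathbb E_{g,g'}\,f(g)f'(g')\big(w(\theta(g-g'))-1\big)\Big|\le\frac hq\,\max|f|\,\max|f'|. \tag{3}$$

Now define, for $g\in G^k$,
$$\Phi(g)=\prod_{i<j}w\Big(\frac{g_i-g_j}{i-j}\Big),$$
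so that $0\le\Phi\le M$. As in the usual counting argument for quasirandom graphs, replace the factors by 1 one at a time. When replacing the factor indexed by $(i,j)$, fix every $g_l$ with $l\ne i,j$. The product of the other remaining factors then has the form $f(g_i)f'(g_j)$ with $\max|f|\max|f'|\le M$. By (3), each replacement changes the expectation by at most $Mh/q$. Hence
$$\mathbb E\,\Phi\ge1-k^2Mh/q.$$

Call $g$ *degenerate* if one of the differences $(i-j)\xi^h+g_i-g_j$ has a repeated root in $\mathbb F_q$, or if three of the curves $\gamma(i,g_i)$ have a common point. Since $h\ge2$, the value and the derivative of a random member of $G$ at a given point are independent and uniform. So a given difference has a repeated root at a given $\xi$ with probability $q^{-2}$. Three given curves also meet above a given $\xi$ with probability $q^{-2}$. Therefore $g$ is degenerate with probability at most $k^3/q$.

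If $\Phi(g)>0$ and $g$ is not degenerate, then every two of its curves meet in exactly $h$ points and no three meet, so $g$ is tight. It follows that $\mathbb E\,\Phi\le M(\Pr[g\text{ is tight}]+k^3/q)$. By (2),
$$M\Pr[g\text{ is tight}]\ge1-\frac{M(k^2h+k^3)}q\ge\frac12.\qquad\square$$

**Lemma 4.3** *There is a set $\Gamma\subseteq G^k$ with $|\Gamma|\le1+2Mk\ln N$ such that, for each $g\in G^k$, the tuple $g+\sigma$ is tight for some $\sigma\in\Gamma$. Such a set can be found deterministically in time $N^kq^{O(1)}$.*

**Proof.** Say that $\sigma$ *covers* $g$ if $g+\sigma$ is tight. By Lemma 4.2, a random $\sigma$ covers in expectation at least a fraction $1/(2M)$ of the tuples not yet covered. Repeatedly choose a $\sigma$ that does at least this well. After more than $2Mk\ln N$ steps, no tuple remains.

To find each $\sigma$, identify $G^k$ with $\mathbb F_q^{kh}$, and fix the coordinates of $\sigma$ in turn without decreasing the conditional expectation. If the first $j$ coordinates are fixed to be $\sigma'$, this expectation equals
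$$q^{j-kh}\sum_{v\in\mathbb F_q^j}n_0(v)\,n_1(v+\sigma'),$$
where $n_0(v)$ and $n_1(v)$ count the uncovered tuples and the tight tuples with prefix $v$. It can be computed in time $N^kq^{O(1)}$, and only $q^{O(1)}$ such computations are needed. $\square$

We now fix the parameters in terms of a large integer $r$. Put $h=\lceil\sqrt r/\log r\rceil$, and let $q$ be a prime between $2^{\lceil r/h\rceil}$ and $2^{\lceil r/h\rceil+1}$. Then $\log q=\Theta(\sqrt r\log r)$, whereas $\log M=O(\sqrt r)$, so (2) holds for large $r$. Also $2^r\le N\le2^{r+2h}$.

We call a quantity *small* if it is at most $2^{O(\sqrt r\log r)}$. Thus $q$, $N/2^r$ and $|\Gamma|$ are small.

## 5 Encoding a Polynomial

Put $n=(k+1)r$, and split the coordinates of $\{0,1\}^n$ into $k+1$ blocks of length $r$. We write a point of the cube as $(\alpha,u)$, where $\alpha=(\alpha_1,\dots,\alpha_k)$ consists of the first $k$ blocks and $u$ is the last.

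Let $2\le d\le kr$. A *pattern* $\pi$ is a set $I$ of $d$ of the first $kr$ coordinates, together with an assignment of values 0 and 1 to them. We say that $\alpha$ *contradicts* $\pi$ if they differ somewhere on $I$. The set $\Pi$ of patterns has at most $(2n)^d$ members.

A *weighting* $(y,z)$ consists of non-negative numbers $y_u$ and $z_{\pi,u}$, for $u\in\{0,1\}^r$ and $\pi\in\Pi$, with $Y=\sum_uy_u>0$. It is *proper* if every $y_u$ is positive and every $z_{\pi,u}$ is at most $Y$. It defines a function on the cube by
$$F_{y,z}(\alpha,u)=\sum_{\pi\text{ contradicted by }\alpha}z_{\pi,u}\ -\ y_u .$$

**Lemma 5.1** *Let $p$ be a polynomial in $n$ variables of degree at most $d$. Suppose its coefficients are integers whose absolute values sum to at most $L$, a positive integer. Then $p=F_{y,z}$ on $\{0,1\}^n$ for some proper integer weighting with entries at most $5L|\Pi|$.*

**Proof.** Group the monomials so that $p(\alpha,u)=\sum_Ip_I(\alpha|_I,u)$, where $I$ ranges over the $d$-subsets of the first $kr$ coordinates. Each $|p_I|$ is at most $L$ on the cube. For a pattern $\pi$ on $I$, put
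$$z_{\pi,u}=4L-p_I(\pi,u),\qquad\text{and then}\qquad y_u=\sum_{\pi\in\Pi}z_{\pi,u}-4L\binom{kr}d .$$
For each $I$, the only pattern on $I$ not contradicted by $\alpha$ is $\alpha|_I$. This gives $F_{y,z}=p$.

Each $z_{\pi,u}$ lies between $3L$ and $5L$, and each $I$ carries at least four patterns. Hence $8L\le y_u\le5L|\Pi|$, and the weighting is proper. $\square$

We now define a core $H$. Its nodes are $t$, the points $\omega\in\mathbb F_q^2$, the patterns $\pi$ and the strings $u$. Its arcs, and the core vector $x(y,z)$ belonging to a weighting, are as follows.

| Arc | Capacity |
|---|---|
| $(\omega,t)$, for each point $\omega$ | $Y$ |
| $(\pi,u)$, for each $\pi$ and $u$ | $z_{\pi,u}$ |
| $(u,t)$, for each $u$ | $y_u$ |

Fix a surjection $\lambda:G\to\{0,1\}^r$; for instance, read the coefficients as an integer in base $q$ and reduce modulo $2^r$. For each $\sigma\in\Gamma$ we form a switchboard $D_\sigma$ over $H$. It has a selector $(i,g)$ of weight 1 for each $1\le i\le k$ and $g\in G$. The set $X(i,g)$ consists of

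- the points of the curve $\gamma(i,g)$, and
- the patterns that differ from $\lambda(g-\sigma_i)$ in some coordinate of block $i$.

Thus $J=2kN$, and $D_\sigma$ has $O(q^2+N(q+|\Pi|))$ arcs. Note that $D_\sigma$ does not depend on the weighting. Finally, put
$$W=(B_k+1)Y/k.$$
By (2) we have $B_k\ge k$, so $Y\le W$. In particular, all core capacities of a proper weighting are at most $W$.

**Proposition 5.2** *The vector $x(y,z)$ satisfies the Hall condition in every $D_\sigma$, $\sigma\in\Gamma$, if and only if $F_{y,z}\ge0$ on $\{0,1\}^n$.*

**Proof.** Let $Z$ be a set of $j$ selectors of $D_\sigma$, with $1\le j\le k$, whose curves cover $b$ points. The maximum flow from $X(Z)$ to $t$ in the core is
$$\mu_x(X(Z))=bY+\sum_u\min\Big(y_u,\sum_{\pi\in X(Z)}z_{\pi,u}\Big). \tag{4}$$

Suppose first that $j<k$. Since $h\ge 2$,
$$\frac{B_j}j-\frac{B_k+1}k=\frac{(k-j)h}2-\frac1k\ge0 .$$
So $bY\ge B_jY\ge jW$, and (1) holds for $Z$. If $j=k$ and $b\ge B_k+1$, then $bY\ge kW$, and again (1) holds.

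By Lemma 4.1, the remaining sets are exactly those of the form $Z=\{(1,g_1),\dots,(k,g_k)\}$ with $g$ tight. For such a set put $\alpha_i=\lambda(g_i-\sigma_i)$. The patterns in $X(Z)$ are those contradicted by $\alpha$. Since $b=B_k$, condition (1) says that the sum over $u$ in (4) is at least $Y=\sum_uy_u$. This happens if and only if each minimum equals $y_u$, that is, $F_{y,z}(\alpha,u)\ge0$ for all $u$.

Finally, every $\alpha$ arises in this way for some $\sigma$. Choose $g'$ with $\lambda(g'_i)=\alpha_i$ for all $i$, and use Lemma 4.3 to choose $\sigma\in\Gamma$ such that $g=g'+\sigma$ is tight. $\square$

## 6 The Size of a Formulation

We need the following theorem of Sgall [11, Corollary 3.5], in the form given in [9, Theorem 3.3]. Here $H_2$ is the binary entropy function.

**Theorem 6.1 (Sgall)** *Let $1\le j<\ell\le n$ be integers, and let $\mathcal A,\mathcal B\subseteq\{0,1\}^n$. If the inner products $\beta\cdot\zeta$, for $\beta\in\mathcal A$ and $\zeta\in\mathcal B$, lie in at most $j$ residue classes modulo $\ell$, then $|\mathcal A||\mathcal B|\le2^{\,n+j+nH_2(j/n)}$.*

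We can now prove our main result. The polynomials $p_\beta$ in the proof, and the estimate for covering their support, are those of Kwan, Sauermann and Zhao [9].

**Theorem 6.2** *Fix $k\ge1$. For every sufficiently large $m$ there is an acyclic network $D$ with $m$ arcs such that, for every $T>0$,*
$$\operatorname{xc}(\mathcal R(T,k,D))\ \ge\ m^{k+1}\,2^{-O(\sqrt{\log m}\,\log\log m)}.$$

**Proof.** Changing $T$ only rescales the polyhedron, so we may use any convenient demand. Take the networks $D_\sigma$ of Section 5, with
$$\ell=\lceil\sqrt n\,\rceil,\qquad d=2(\lfloor n/\ell\rfloor+1).$$
Then $|\Pi|$ is small. So, for a suitable constant $c_0$, each $D_\sigma$ has at most $2^{r+c_0\sqrt r\log r}$ arcs.

We restrict attention to weightings with $Y=1$. Then $W$ and $T$ are constants, and the standard extension $\hat x(y,z)$ is an affine function of $(y,z)$. Define
$$Q=\Big\{(y,z):\ \sum_uy_u=1,\ \ \hat x(y,z)\in\mathcal R(T,k,D_\sigma)\text{ for all }\sigma\in\Gamma\Big\}.$$
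The entries of $y$ and $z$ are coordinates of $\hat x(y,z)$, so they are non-negative on $Q$. Combining smallest formulations of the resilience polyhedra gives a formulation of $Q$ of size
$$R=\sum_{\sigma\in\Gamma}\operatorname{xc}(\mathcal R(T,k,D_\sigma)).$$
Lemma 3.1 and Proposition 5.2 tell us two things about $Q$.

(i) For each $\zeta\in\{0,1\}^n$, the inequality $F_{y,z}(\zeta)\ge0$, which is linear in $(y,z)$, is valid on $Q$.

(ii) Every proper weighting with $Y=1$ and $F_{y,z}\ge0$ belongs to $Q$.

For $\beta\in\{0,1\}^n$, consider the polynomial
$$p_\beta(\zeta)=\prod_{j=0}^{\lfloor n/\ell\rfloor}(\beta\cdot\zeta-j\ell)^2 .$$
It has degree at most $d$ and is non-negative. On the cube it vanishes exactly when $\ell$ divides $\beta\cdot\zeta$. Apply Lemma 5.1 to $p_\beta$ and rescale so that $Y=1$. By (ii), this gives a point $(y^\beta,z^\beta)\in Q$. The matrix
$$\Psi_{\beta,\zeta}=F_{y^\beta,z^\beta}(\zeta)$$
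is non-negative, and its support is $\{(\beta,\zeta):\beta\cdot\zeta\not\equiv0\pmod\ell\}$.

We now use the argument of Yannakakis [14]. By (i) and Farkas' lemma, on the solutions of our formulation each function $F_{y,z}(\zeta)$ equals a non-negative constant plus a non-negative combination of the slacks of the $R$ inequalities. The coefficients depend only on $\zeta$. For each $\beta$, fix a solution projecting to $(y^\beta,z^\beta)$; its slacks depend only on $\beta$. This expresses $\Psi$ as a sum of $R+1$ non-negative matrices of rank at most 1. So the support of $\Psi$ is a union of $R+1$ sets of the form $\mathcal A\times\mathcal B$.

On each of these sets the inner products avoid the residue 0. By Theorem 6.1 with $j=\ell-1$, each has at most $2^{n+O(\sqrt n\log n)}$ members.

On the other hand, if $\beta\ne0$, then flipping a fixed coordinate of $\zeta$ in the support of $\beta$ changes $\beta\cdot\zeta$ by 1. So at least half of the entries in row $\beta$ are non-zero, and the support of $\Psi$ has at least $4^{n-1}$ members. Therefore
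$$R+1\ge2^{\,n-O(\sqrt n\log n)}.$$
Since $|\Gamma|$ is small and $n=(k+1)r$, some $\sigma$ satisfies
$$\operatorname{xc}(\mathcal R(T,k,D_\sigma))\ge2^{(k+1)r-O(\sqrt r\log r)}.$$

Given $m$, take the largest $r$ with $2^{r+c_0\sqrt r\log r}\le m$. Then $r=\log m-O(\sqrt{\log m}\log\log m)$. Bring the number of arcs of $D_\sigma$ up to $m$ by adding parallel arcs from one new node to another. The old polyhedron is a projection of the new one, so the extension complexity does not decrease. $\square$

## 7 Running Time

The Strong Exponential Time Hypothesis (SETH) [6] asserts that, for every $\varepsilon>0$, there is a $d$ such that satisfiability of $d$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

Proposition 5.2 already connects satisfiability with RESILIENCE TESTING. To reach GENERAL RESILIENCE, we must force the intended capacities by means of costs. The starting point is that the cheapest resilient reservation on $J$ parallel arcs of equal cost is uniform; compare [4, Theorem 4.1]. This fixes the supply arcs, and additional selectors then measure the core arcs against them.

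**Proposition 7.1** *Let $(y,z)$ be a proper integer weighting for which $W$ is an integer, and let $\sigma\in\Gamma$. Let $m_0$ be the number of arcs of $D_\sigma$ plus the sum of the entries of $x(y,z)$. In time $m_0^{1+o(1)}$ one can construct an acyclic network $D'$ with $m=O(m_0)$ arcs, a demand $T'$, vectors $x^*$ and $c$, and an integer $C\le m^3$, with the following properties.*

*(a) The demand $T'$ and all entries of $x^*$ and $c$ are integers between $0$ and $m^2$.*

*(b) If $x(y,z)$ satisfies the Hall condition in $D_\sigma$, then $x^*$ is $(T',k)$-resilient, and the minimum of $c\cdot x$ over $\mathcal R(T',k,D')$ is $C$.*

*(c) Otherwise $x^*$ is not $(T',k)$-resilient, and this minimum is at least $C+1/(9km^2)$.*

**Proof.** We first change the core. Replace each core arc of capacity $j$ by $j$ paths of length two, with new middle nodes and with capacity 1 on each arc. Let $E$ be the set of second arcs of these paths, and let $p_a$ be the tail of $a\in E$. There are $(q^2+1)Y\ge kW$ arcs of $E$ entering $t$; choose a set $E_0$ of exactly $kW$ of them. Add also a node $p_*$ and a set $E_*$ of $k$ arcs from $p_*$ to $t$, one of capacity $W-1$ and the others of capacity $W$.

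Keep the old selectors, and add the following selectors of weight $k$:

- for each $a\in E$, a selector $v_a$ with $X(v_a)=\{p_a,p_*\}$;
- a selector $v_0$ with $X(v_0)=\{p_a:a\in E_0\}$.

Let $D'$ be the resulting switchboard. Write $A_s$ for its set of supply arcs, $A_s(v)$ for those entering $v$, and now $J=|A_s|$. Put $T'=(J-k)W$, and let $x^*$ be the standard extension of the new core capacities. The supply and switch arcs contain more than $k$ arc-disjoint $(s,t)$-paths, so resilient vectors exist.

Each new selector satisfies (1) with equality. For $v_a$, this uses the fact that the head of $a$ is either $t$ or a node $u$ with $y_u\ge1$. A set of weight at most $k$ that contains a new selector contains nothing else, and flow values for sets of old selectors are unchanged. Hence the Hall condition holds in $D'$ if and only if it holds in $D_\sigma$. By Lemma 3.1, this is equivalent to the resilience of $x^*$.

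Next we define the costs. Every resilient vector $x$ in $D'$ satisfies
$$x(A_s)\ge JW, \tag{5}$$
$$x(A_s-A_s(v_a))+x_a+x(E_*)\ge T'\qquad(a\in E), \tag{6}$$
$$x(A_s-A_s(v_0))+x(E_0)\ge T'. \tag{7}$$
Here (5) follows by averaging the constraints $x(A_s-K)\ge T'$ over all $k$-subsets $K$ of $A_s$. Inequalities (6) and (7) are the partial cut constraints of Lemma 3.1(a), with $Z$ a single new selector and $U=X(Z)$.

Let $c\cdot x\ge C$ be the sum of these $|E|+2$ inequalities. Since $W$, $J$ and $|E|+2$ are at most $m$, we have (a) and $C\le m^3$. The vector $x^*$ satisfies (5)–(7) with equality, which proves (b).

For (c), let $x$ be resilient with cost $C+\eta$, and put $\Delta=x-x^*$. Each of (5)–(7) has slack between 0 and $\eta$. We show that $\Delta$ is close to zero on $A_s\cup E$.

By (5), $0\le\Delta(A_s)\le\eta$. For each $k$-subset $K$ of $A_s$ we have $\Delta(A_s-K)\ge0$, and so $\Delta(K)\le\eta$. Let $a\in A_s$. Averaging over the $k$-subsets of $A_s-a$ gives $\Delta(A_s-a)\le J\eta/k$, whence $\Delta_a\ge-J\eta/k$. Taking a set $K$ containing $a$ now gives $\Delta_a\le\eta+(k-1)J\eta/k$. Thus
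$$|\Delta_a|\le J\eta\qquad(a\in A_s).$$

It follows that $|\Delta(A_s-A_s(v))|\le(2kJ+1)\eta$ for each new selector $v$. Since $kJ\ge 2$, inequalities (6) and (7) give
$$|\Delta_a+\Delta(E_*)|\le3kJ\eta\quad(a\in E),\qquad|\Delta(E_0)|\le3kJ\eta .$$
Averaging the first bound over $a\in E_0$, and using the second, we get $|\Delta(E_*)|\le6kJ\eta$. Hence
$$|\Delta_a|\le9kJ\eta\qquad(a\in E).$$

Now suppose that the Hall condition fails in $D_\sigma$, for a set $Z$ of selectors and a set $U\supseteq X(Z)$ of core nodes. Add to $U$ the middle nodes of all new paths starting in $U$. The capacity of the core cut is unchanged, and all its arcs now lie in $E$. By Lemma 3.1(a), $x^*$ violates the constraint of some partial cut $A'\subseteq A_s\cup E$. By integrality, it does so by at least 1. Since $x$ satisfies that constraint,
$$1\le\Delta(A')\le9km^2\eta .\qquad\square$$

**Theorem 7.2** *Assume SETH, and fix $k\ge1$ and $\varepsilon>0$. Neither of the following tasks can be performed in time $O(m^{k+1-\varepsilon})$, even on acyclic networks with integer data at most $m^2$:*

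*(a) solving* RESILIENCE TESTING*;*

*(b) computing a number between* $\mathrm{OPT}$ *and* $(1+m^{-6})\mathrm{OPT}$, *where* $\mathrm{OPT}$ *is the optimal cost in* GENERAL RESILIENCE.

**Proof.** We may assume $\varepsilon<1$. Suppose there is such an algorithm. Fix any $d\ge2$, and take a $d$-CNF formula with no repeated clauses. By adding at most $k$ unused variables, we may assume that it has $n=(k+1)r$ variables.

Let $p(\zeta)$ be the number of clauses falsified by $\zeta$, minus 1. This is a polynomial of degree at most $d$, with integer coefficients whose absolute values sum to $n^{O(d)}$. It is non-negative on the cube if and only if the formula is unsatisfiable. Take the weighting given by Lemma 5.1, and multiply it by $k$ so that $W$ is an integer. Its entries are $n^{O(d)}$, as is $|\Pi|$. So the quantity $m_0$ in Proposition 7.1 is $2^{r+o(r)}$.

Compute $\Gamma$ by Lemma 4.3, in time $2^{kr+o(r)}$. For each $\sigma\in\Gamma$, construct the instance of Proposition 7.1. One call to the supposed algorithm decides whether the Hall condition holds in $D_\sigma$. In case (a) we test $x^*$. In case (b) the answer is at most $C+m^{-3}$ if the condition holds, and at least $C+1/(9km^2)$ if it does not; these ranges are disjoint for $m>9k$.

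By Proposition 5.2, the $|\Gamma|=2^{o(r)}$ answers determine whether the formula is satisfiable. The total time is
$$2^{(k+1-\varepsilon)r+o(r)}=O\big(2^{(1-\varepsilon/(2k+2))n}\big).$$
The saving in the exponent is independent of $d$, contradicting SETH. $\square$

Given $k$ most vital arcs, one maximum flow computation decides resilience, and for these instances that computation takes time $m^{1+o(1)}$ [3]. So, under SETH, the $k$ most vital arcs cannot be found in time $O(m^{k+1-\varepsilon})$ either.

## 8 Conclusions

### Undirected Networks

In an undirected network, a partial cut consists of the edges with exactly one end in an $(s,t)$-set, less at most $k$ of them. The resilience polyhedron is then defined as before. A standard conversion of directed cuts into undirected cuts (cf. [10]) shows that our construction does not depend on directions.

**Proposition 8.1** *For fixed $k\ge1$, the bound of Theorem 6.2 is also attained by undirected networks. Assuming SETH,* RESILIENCE TESTING *in undirected networks with polynomially bounded integer data cannot be solved in time $O(m^{k+1-\varepsilon})$ for any $\varepsilon>0$.*

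**Proof.** Take a switchboard with standard extension $\hat x$. Call an arc *internal* if it neither leaves $s$ nor enters $t$, and let $\nu$ be the number of internal arcs. Replace each internal arc $a=(v,v')$ by three edges $sv'$, $vv'$ and $vt$ of capacity $\hat x_a/2$, and an edge $st$ of capacity $(W-\hat x_a)/2$. Make every other arc an edge. Raise the demand, and the capacity of each switch edge, to $T+\nu W/2$.

Checking the four positions of $v$ and $v'$ relative to an $(s,t)$-set $S$, we see that the edges replacing $a$ contribute $W/2+\hat x_a$ to the cut if $a\in\delta^+(S)$, and $W/2$ otherwise. So, apart from switch edges, every cut gains exactly $\nu W/2$, as does the demand. If the core capacities are at most $W$, then every edge other than a switch edge has capacity between 0 and $W$. The two implications of Lemma 3.1 between resilience and the Hall condition therefore hold with the same proofs.

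For fixed $W$, the new capacities are affine functions of the old ones, and their non-negativity implies that of the old ones. There are at most four times as many edges as there were arcs. Hence the proofs of Theorems 6.2 and 7.2(a) apply. In the latter, we double all the data to make them integers. $\square$

### Future Directions

We have determined the worst-case exponent for the size of an exact linear formulation and, under SETH, for testing. For the running time of GENERAL RESILIENCE we have only a lower bound. It would be interesting to know whether time $m^{k+1+o(1)}$ can be achieved for polynomially bounded data.

Our bounds concern exact formulations and very accurate solutions. They do not exclude faster methods, or smaller linear programs, with a fixed relative error. Nor does the proof of Theorem 6.2 extend to semidefinite formulations, since each $p_\beta$ is the square of a polynomial of low degree. We do not know whether semidefinite constraints can lower the exponent $k+1$.
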